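# An ℓ₁ Geometry for Nonparametric Graphical Models with Log-Concave Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang & Simon (2020) proposed weighting the edges of a graphical model by the scaled expected conditional covariance $\Psi_{ij}$, a nonparametric extension of partial correlation. Partial correlations are tied together by positive definiteness: they encode the distances between Euclidean unit vectors. We ask what ties the nonparametric weights together. Without assumptions, nothing does. For $p$ features with a log-concave joint density, we show the following. (1) Up to a universal factor, the weights encode the distances between unit vectors in $\ell_1$, and every configuration with no two vectors equal or opposite occurs in this sense. (2) A single Gaussian graph matches all the quantities $1\pm\Psi_{ij}$ to within a factor $O(\log p)$, and this order is optimal. (3) If the distribution is also Markov to a graph of chromatic number $\chi$, the weight matrix has operator norm $O(\chi)$ in every dimension. Its largest eigenvalue, which is below 1 for every Gaussian, can be of order $\chi$.

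## 1. Introduction

When many features are measured together, as in gene expression studies, their dependence is often reported as a weighted graph. Such a graph is rarely read one edge at a time. One looks for hubs, follows chains of strong edges, and computes eigenvectors. To interpret these patterns, one needs to know which of them the edge weights could have produced at all.

For Gaussian features this is well understood. A symmetric matrix $R$ with zero diagonal is a matrix of partial correlations exactly when $I-R$ is positive definite. This condition has many consequences. Two very strong edges that share a node force a third edge. A hub cannot be strongly tied to many unconnected neighbors. The largest eigenvalue of $R$ is below 1.

To avoid the Gaussian assumption, Xiang & Simon (2020) weight the edge between features $V_i$ and $V_j$ by the *scaled expected conditional covariance*

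$$
\Psi_{ij}=\frac{\mathrm E[\mathrm{Cov}(V_i,V_j\mid V_{-ij})]}{\sqrt{\mathrm E[\mathrm{Var}(V_i\mid V_{-ij})]}\,\sqrt{\mathrm E[\mathrm{Var}(V_j\mid V_{-ij})]}},\tag{1}
$$

where $V_{-ij}$ collects the other features. This equals the partial correlation for Gaussian data, and it can be estimated efficiently from two sufficiently accurate regressions. However, each pair has its own conditioning set and its own residuals. There is no evident analog of the precision matrix from which all the weights are read.

In this work we ask: *which weighted graphs does (1) produce, and how far from Gaussian graphs can they be?*

An elementary construction shows that, without assumptions, any weights in $(-1,1)$ are possible. Our main results concern log-concave densities. This nonparametric class contains the Gaussians, uniform distributions on convex bodies, and invertible linear mixtures of independent exponential or logistic variables. It requires neither smoothness nor linear regressions.

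Positive definiteness fails in this class, even for three features. We show that it is replaced, up to constants, by the same geometric condition with $\ell_1$ in place of $\ell_2$. From this we find the worst-case distance to the nearest Gaussian graph, which is $\frac12\log\log p+O(1)$ on Fisher's $z$-scale. Adding a Markov assumption, we then bound hubs and eigenvalues independently of the dimension.

## 2. Related Work

Earlier work is of three kinds. The first treats one edge at a time. Newey & Robins (2018) and Xiang & Simon (2020) estimate the expected conditional covariance, and Shah & Peters (2020) use it to test conditional independence. These results describe estimators. They do not address how the population weights of different edges constrain one another.

The second treats the whole graph. For elliptical distributions, conditional and partial correlations agree (Baba et al., 2004; Rossell & Zwiernik, 2021), so the Gaussian constraints carry over. One of these, recorded by Jones (2021), is that the squared partial correlations in a star sum to less than 1. This route depends on linear conditional means. In vines (Bedford & Cooke, 2002), dependence parameters can be specified freely, but their conditioning sets differ from those in (1). Kubjas et al. (2022) study log-concave graphical models through maximum likelihood. To our knowledge, the joint range of (1) has not been studied for log-concave distributions.

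The third supplies our tools. The norm in Section 4.1 is that of the polar projection body of a log-concave function. Its relation to the overlap of a density with its translates is known (Schmuckenschläger, 1992; Alonso-Gutiérrez et al., 2018), as is the link between projection bodies and $L_1$ (Bolker, 1969). Our contribution here is to compare this norm with expected conditional covariances, with constants free of the dimension. Theorem 2 then uses the optimal embedding of finite subsets of $\ell_1$ into $\ell_2$ due to Chang et al. (2024), who sharpened Arora et al. (2008), together with the cube inequality of Enflo (1969). The use of Hellinger affinities in Theorem 3 is in the tradition of Ibragimov & Has'minskii (1981), and the coloring step in Theorem 4 is in that of Hoffman (1970).

## 3. The Matrix of Edge Weights

Let $V=(V_1,\dots,V_p)$, $p\ge3$, have a distribution $P$ with a density and finite second moments. Write

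$$
\Sigma^{ij}=\mathrm E\big[\mathrm{Cov}\big((V_i,V_j)\mid V_{-ij}\big)\big].
$$

This $2\times2$ matrix is positive definite, and $\Psi_{ij}$ is its correlation coefficient. Let $\Psi=\Psi(P)$ be the matrix of weights, with zero diagonal.

We write $\mathscr L_p$ for the distributions with a log-concave density on $\mathbb R^p$. We call $P$ *Markov* to a graph $G$ if each feature is independent of its non-neighbors given its neighbors. Throughout, $s$ ranges over $\{-1,1\}$, and $c,C$ denote positive universal constants.

Let $\mathscr G_p$ be the set of Gaussian weight matrices. If $R\in\mathscr G_p$, then $I-R$ is the Gram matrix of linearly independent unit vectors $v_1,\dots,v_p$, so

$$
\sqrt{2(1+sR_{ij})}=\|v_i-sv_j\|_2\qquad(i\ne j).\tag{2}
$$

Conversely, any such vectors define a member of $\mathscr G_p$. Thus strong edges correspond to vectors that are nearly equal or nearly opposite.

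### 3.1. Unrestricted Distributions

We first record that some assumption is needed.

**Proposition 1** *Let $G$ be a graph on $\{1,\dots,p\}$, and let $W$ be a symmetric matrix with entries in $(-1,1)$ that vanishes off the edges of $G$. There is a distribution with a compactly supported density, Markov to $G$, for which $\Psi=W$.*

In the construction, each conditional covariance matrix is constant. The same conclusion therefore holds for the expected conditional correlation, the other standardized measure of Xiang & Simon (2020). Proofs of all numbered results are in the supplementary material below.

## 4. Log-Concave Distributions

### 4.1. An ℓ₁ Representation

For a log-concave density $f$, define the *shift norm*

$$
N(\theta)=\lim_{t\downarrow0}\frac1t\int|f(v+t\theta)-f(v)|\,dv.\tag{3}
$$

It measures how quickly the distribution changes when translated in direction $\theta$. The next lemma says that this one norm controls all the matrices $\Sigma^{ij}$, much as the precision matrix does for a Gaussian.

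**Lemma 1** *Let $P\in\mathscr L_p$ and $i\ne j$. Identify $\theta\in\mathbb R^2$ with $\theta_1e_i+\theta_2e_j\in\mathbb R^p$. Then*

$$
\tfrac1{87}N(\theta)^2\le\theta^\top(\Sigma^{ij})^{-1}\theta\le3N(\theta)^2.
$$

The left inequality is the harder one. It rules out rare values of $V_{-ij}$ at which the conditional variance is large enough to dominate the average.

The shift norm is an $L_1$ norm, and this leads to our analog of (2). Call $u_1,\dots,u_p\in\mathbb R^m$, for any $m$, an *$\ell_1$ configuration* if $\|u_i\|_1=1$ for all $i$ and $u_i\ne\pm u_j$ for $i\ne j$.

**Theorem 1** *(a) For every $P\in\mathscr L_p$ there is an $\ell_1$ configuration such that, for all $i\ne j$ and $s$,*

$$
\tfrac1{33}\|u_i-su_j\|_1\le\sqrt{2(1+s\Psi_{ij})}\le33\,\|u_i-su_j\|_1.\tag{4}
$$

*(b) For every $\ell_1$ configuration of $p$ vectors, (4) holds for the uniform distribution on some convex polytope in $\mathbb R^p$.*

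The vectors have a statistical meaning. If $f$ is positive and continuously differentiable, the distances in (a) are the $L_1(P)$ distances between the signed, normalized scores $\pm\partial_i\log f/\mathrm E|\partial_i\log f|$.

One consequence is that very strong edges remain transitive, with a constant that does not grow along a chain.

**Corollary 1** *If $P\in\mathscr L_p$ and $i_0,\dots,i_k$ are distinct, then*

$$
\sqrt{1-|\Psi_{i_0i_k}|}\le33^2\sum_{l=1}^k\sqrt{1-|\Psi_{i_{l-1}i_l}|}.
$$

### 4.2. Distance to Gaussian Graphs

One might suspect that the constant in (4) hides any difference between $\ell_1$ and $\ell_2$. In fact the gap is unbounded, and we can determine its order.

**Theorem 2** *(a) For every $P\in\mathscr L_p$ there is an $R\in\mathscr G_p$ such that, for all $i\ne j$ and $s$,*

$$
c\le\frac{1+sR_{ij}}{1+s\Psi_{ij}}\le C\log p.\tag{5}
$$

*(b) For every $p\geq 3$ there is a $P\in\mathscr L_p$ such that, for every $R\in\mathscr G_p$, some ratio in (5) is at least $c\log p$.*

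*Consequently, with $z(r)=\frac12\log\frac{1+r}{1-r}$,*

$$
\sup_{P\in\mathscr L_p}\ \inf_{R\in\mathscr G_p}\ \max_{i\ne j}|z(\Psi_{ij})-z(R_{ij})|=\tfrac12\log\log p+O(1).\tag{6}
$$

The matrix $R$ in (a) need not be the partial correlation matrix of $P$, and it need not have the same zeros as $\Psi$.

### 4.3. Hubs

Theorems 1 and 2 are informative about strong edges. To control many weak edges we use conditional independence. Let

$$
\eta_{ij}^2=1-\frac{\mathrm E[\mathrm{Var}(V_i\mid V_{-i})]}{\mathrm E[\mathrm{Var}(V_i\mid V_{-ij})]},\qquad\eta_{ij}\ge0.
$$

This is a nonparametric partial $R^2$ (cf. Doksum & Samarov, 1995). It is the fraction of the error in predicting $V_i$ that is removed when $V_j$ is added last.

**Theorem 3** *Suppose $P\in\mathscr L_p$ is Markov to $G$. Let $S$ be a set of pairwise non-adjacent nodes, and let $i\notin S$. Then*

$$
\sum_{j\in S}\Psi_{ij}^2\le\sum_{j\in S}\eta_{ij}^2\le5000.
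$$

Thus the Gaussian inequality for stars survives up to a constant, however many neighbors the hub has. Without log-concavity, Proposition 1 allows the sum to approach $|S|$.

### 4.4. Eigenvalues and Nodewise Regression

Let $\epsilon_i=V_i-\mathrm E[V_i\mid V_{-i}]$ be the nodewise residuals, and let $\Gamma$ be their correlation matrix. For Gaussians, $\Psi=I-\Gamma$. In general this holds up to a second-order error, with no need for log-concavity.

**Lemma 2** *If $P$ has a density and finite second moments, then for $i\ne j$,*

$$
|\Psi_{ij}|\le\eta_{ij},\qquad|\Psi_{ij}+\Gamma_{ij}|\le(1+\sqrt2)\,\eta_{ij}\eta_{ji}.
$$

Theorem 3 allows us to sum these errors.

**Theorem 4** *(a) If $P\in\mathscr L_p$ is Markov to a graph of chromatic number $\chi$, then $\|\Psi\|_{\mathrm{op}}\le C\chi$.*

*(b) For every $k\ge3$ there is a $P\in\mathscr L_k$ with $\lambda_{\max}(\Psi)>1+\lfloor k/3\rfloor/76$.*

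Every distribution on $\mathbb R^k$ is Markov to the complete graph, which has $\chi=k$. So the worst-case largest eigenvalue is of order $\chi$, whereas for Gaussians it is below 1 on every graph. On trees, grids and other bipartite graphs, (a) implies that shrinking log-concave weights by one universal factor gives a Gaussian weight matrix with the same zeros.

## 5. An Example

We now compute a case in which positive definiteness fails. Let $U_1,U_2,U_3$ be independent standard exponentials, and set

$$
Y_1=U_1-2U_2+U_3,\qquad Y_2=U_1+U_3,\qquad Y_3=U_1-U_2.\tag{7}
$$

This linear map is invertible, so $Y$ has a log-concave density.

- **Given $Y_3$.** The variable $M=\min(U_1,U_2)$ is independent of $(Y_3,U_3)$ and has variance $1/4$. Up to functions of $Y_3$, the pair $(Y_1,Y_2)$ equals $(U_3-M,\,U_3+M)$. Hence $\Psi_{12}=3/5$.
- **Given $Y_2$.** The variable $U_1$ is uniform on $[0,Y_2]$, with expected conditional variance $\mathrm E[Y_2^2]/12=1/2$. Since $Y_1=Y_2-2U_2$, the matrix $\Sigma^{13}$ has diagonal $(4,3/2)$ and off-diagonal entry $2$. Hence $\Psi_{13}=\sqrt{2/3}$.
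- **Given $Y_1$.** We have $2Y_3=Y_1+U_1-U_3$. Exchanging $U_1$ and $U_3$ fixes $(Y_1,Y_2)$ and negates $U_1-U_3$. Hence $\Psi_{23}=0$.

Therefore

$$
\lambda_{\max}(\Psi)=\sqrt{9/25+2/3}=\sqrt{77/75}>1.
$$

In particular, any estimator constrained to satisfy $I-\widehat\Psi\succeq0$ is inconsistent at this distribution.

## 6. Discussion

The weights (1) are defined separately for each pair, and in general they vary separately. Under log-concavity they are governed by a single norm. Transitivity of very strong edges then survives up to a constant, and so does the bound on hubs under a Markov assumption. Positive definiteness does not survive, and Theorems 2 and 4 give the order of its failure in two senses. Projecting estimated weights onto the Gaussian set therefore changes the target of estimation.

These are statements about orders of growth. Our constants are large and have not been optimized, so the upper bounds are not yet useful as numerical diagnostics. Theorem 1 describes the attainable graphs up to a constant factor, and does not identify the exact set. We also leave open whether Theorems 1–4 hold for the expected conditional correlation.

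## Supplementary Material

### A. Proof of Proposition 1

We may delete the edges with $W_{ij}=0$. Let $h(x)=x/\sqrt{1+x^2}$. For each remaining edge, pick $t\in(|W_{ij}|,1)$ and define $a_{ij},a_{ji}$ by $h(a_{ij})=t$ and $h(a_{ji})=W_{ij}/t$. Both coefficients are injective in $t$. Going edge by edge and avoiding countably many $t$, we can make the numbers $1,(a_{ij})_{j\sim i}$ linearly independent over $\mathbb Q$ for each $i$.

Take independent uniform signs $\xi_i$ and $\xi_{ij}=\xi_{ji}$, and independent continuous uniform variables $\zeta_i$ of mean 0 and variance 1. Set

$$
V_i=\sqrt{1-\varepsilon^2}\,\xi_i+\varepsilon\zeta_i+\sum_{j\sim i}a_{ij}\xi_{ij}.
$$

At $\varepsilon=0$, distinct sign patterns give distinct values. So for small $\varepsilon>0$, $V_i$ determines every random variable on the right.

Given its neighbors, $V_i$ thus depends only on $(\xi_i,\zeta_i)$, which is independent of $V_{-i}$. This gives the Markov property and zero weights off the edges. For an edge, conditioning on $V_{-ij}$ leaves only $\xi_i,\zeta_i,\xi_j,\zeta_j,\xi_{ij}$ undetermined. The conditional variances are $1+a_{ij}^2$ and $1+a_{ji}^2$, and the conditional covariance is $a_{ij}a_{ji}$. Hence $\Psi_{ij}=h(a_{ij})h(a_{ji})=W_{ij}$. ∎

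### B. Properties of the Shift Norm

We use two standard facts. Marginals of log-concave functions are log-concave (Prékopa, 1973), and a log-concave density is bounded by $Ae^{-b\|v\|_2}$ for some $A,b>0$. The next lemma collects known properties; for (a) and (c), compare Alonso-Gutiérrez et al. (2018).

**Lemma 3** *Let $f$ be a log-concave density and $\theta\ne0$. In linear coordinates whose first basis vector is $\theta$, write the random vector as $(T,O)$, with $T$ scalar, and its density as $f(t,o)$. Then:*

*(a) $N(\theta)=2\int\sup_tf(t,o)\,do\in(0,\infty)$.*

*(b) $\mathrm E[\mathrm{Var}(T\mid O)]\ge1/(3N(\theta)^2)$.*

*(c) The overlap $g(\theta)=\int\min\{f(v),f(v+\theta)\}\,dv$ is at most $e^{-N(\theta)/2}$.*

*(d) There are a finite measure $\nu$ and a bounded vector field $\sigma$ with $N(\theta)=\int|\theta\cdot\sigma|\,d\nu$ for all $\theta$. In particular, $N$ is a norm.*

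*Proof.* (a) The set $\{t:f(t,o)>y\}$ is an interval. Call its length $\ell(y,o)$. For $u>0$,

$$
\int|f(t+u,o)-f(t,o)|\,dt=2\int_0^\infty\min\{u,\ell(y,o)\}\,dy.
$$

After division by $u$, this increases to $2\sup_tf(t,o)$ as $u\downarrow0$, for almost every $o$. Apply monotone convergence. The exponential bound gives finiteness.

(b) Let $M(O)$ be the supremum of the conditional density of $T$. A density bounded by $M$ has variance at least $1/(12M^2)$. By (a), $\mathrm E[M(O)]=N(\theta)/2$. Apply Jensen's inequality.

(c) By Prékopa's theorem $g$ is log-concave. Also $g(t\theta)=1-\frac12\|f(\cdot+t\theta)-f\|_1$. So the concave function $t\mapsto\log g(t\theta)$ vanishes at 0, where its right derivative is $-N(\theta)/2$. It lies below this tangent.

(d) By (a), the difference quotients of $f$ are bounded in $L_1$. Hence its distributional gradient is a finite vector measure, and (3) is the total variation of the derivative in direction $\theta$ (Ambrosio et al., 2000, Chapter 3). Take the polar decomposition $\sigma\,d\nu$ of the gradient. ∎

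### C. Proof of Lemma 1

Write $U=(V_i,V_j)$, $X=V_{-ij}$ and $\Sigma=\Sigma^{ij}$. The claim is invariant under invertible linear changes of the coordinates of $U$.

*Right inequality.* Take $\theta$ as the first basis vector. For $a\in\mathbb R^2$, Lemma 3(b) gives

$$
a^\top\Sigma a\ge\mathrm E[\mathrm{Var}(a\cdot U\mid U_2,X)]\ge\frac{(a\cdot\theta)^2}{3N(\theta)^2}.
$$

Now take $a=\Sigma^{-1}\theta$.

*Left inequality.* Let $B$ be the unit ball of $N$ in the plane. Choose as a basis two points of $B$ that maximize the absolute determinant. In these coordinates both basis vectors have norm 1, and $B\subset[-1,1]^2$.

Let $q_x$ be the density of $U$ given $X=x$. Let $U'$ be a conditionally independent copy of $U$ given $X$, and put

$$
\Delta=U'-U,\qquad Q=\max\{q_X(U),q_X(U')\}.
$$

Since $ab/\max(a,b)=\min(a,b)$ for $a,b>0$, Lemma 3(c) gives

$$
\mathrm E\left[\frac{N(\Delta)^6}{Q}\right]=\int_{\mathbb R^2}N(u)^6g(u)\,du\le2\,\mathrm{area}(B)\int_0^\infty r^7e^{-r/2}\,dr\le2^{11}\,7!.\tag{8}
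$$

To control $Q$ we use the argument of Loomis & Whitney (1949). Let

$$
M_1(x)=\int\sup_{w_1}q_x(w)\,dw_2,\qquad M_2(x)=\int\sup_{w_2}q_x(w)\,dw_1.
$$

Bounding one factor of $q_x^2$ by each supremum gives $\int q_x^2\le M_1(x)M_2(x)$. Therefore

$$
\mathrm E[Q^{1/2}\mid X]\le\Big(2\int q_X^2\Big)^{1/2}\le\frac{M_1(X)+M_2(X)}{\sqrt2}.
$$

By Lemma 3(a), $M_1(X)$ and $M_2(X)$ each have mean $1/2$, so $\mathrm E[Q^{1/2}]\le2^{-1/2}$. Hölder's inequality and (8) now give

$$
\mathrm E[N(\Delta)^2]\le\big(\mathrm E[N(\Delta)^6/Q]\big)^{1/3}\big(\mathrm E[Q^{1/2}]\big)^{2/3}\le(2^{10}\,7!)^{1/3}<174.
$$

Given $\theta$, use the Hahn–Banach theorem to choose $a$ with $a\cdot\theta=N(\theta)$ and $|a\cdot u|\le N(u)$ for all $u\in\mathbb R^2$. Then $a^\top\Sigma a=\frac12\mathrm E[(a\cdot\Delta)^2]\le87$. By Cauchy–Schwarz,

$$
N(\theta)^2\le(a^\top\Sigma a)(\theta^\top\Sigma^{-1}\theta)\le87\,\theta^\top\Sigma^{-1}\theta.\qquad∎
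$$

### D. Proofs of Theorem 1 and Corollary 1

Fix $i\ne j$, and write $|\theta|^2=\theta^\top(\Sigma^{ij})^{-1}\theta$. Inverting a $2\times2$ covariance matrix negates its correlation coefficient, so

$$
\left|\frac{e_i}{|e_i|}-s\frac{e_j}{|e_j|}\right|^2=2(1+s\Psi_{ij}).
$$

In any norm, $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$. We apply this in $|\cdot|$ to the $N$-unit multiples of $e_i$ and $se_j$, and then with the two norms exchanged. Together with Lemma 1, this shows that the ratio of $\sqrt{2(1+s\Psi_{ij})}$ to

$$
N\left(\frac{e_i}{N(e_i)}-s\frac{e_j}{N(e_j)}\right),\tag{9}
$$

and also its reciprocal, are at most $2\sqrt{3\cdot87}<33$.

*(a)* By Lemma 3(d), the functions $\tilde u_i=\sigma_i/N(e_i)$ have unit norm in $L_1(\nu)$, and (9) equals $\|\tilde u_i-s\tilde u_j\|_{L_1(\nu)}$. Partition the space into finitely many cells on which every $\tilde u_i$ and every $\tilde u_i\pm\tilde u_j$ has constant sign. Let $u_i$ be the vector of integrals of $\tilde u_i$ over the cells. This preserves all the norms in question. Since (9) is positive, $u_i\ne\pm u_j$.

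*(b)* The unit vectors $u_i'=((1-\varepsilon)u_i,\varepsilon e_i)$ are linearly independent for $0<\varepsilon<1$. Hence the nonzero rows $r_k$ of the matrix with columns $u'_i$ span $\mathbb R^p$.

Minkowski's existence theorem (Schneider, 2014, Section 8.2) states that distinct spanning unit vectors $n_k$ and positive numbers $a_k$ with $\sum a_kn_k=0$ are the facet normals and facet areas of a convex polytope $\mathcal K$. Assign area $\|r_k\|_2$ to each of $\pm r_k/\|r_k\|_2$, adding areas when normals coincide. For the uniform density on $\mathcal K$, Lemma 3(a) and Cauchy's projection formula give

$$
N(\theta)=\frac2{\mathrm{vol}(\mathcal K)}\sum_k|r_k\cdot\theta|=\frac2{\mathrm{vol}(\mathcal K)}\Big\|\sum_i\theta_iu_i'\Big\|_1.
$$

So (9) equals $(1-\varepsilon)\|u_i-su_j\|_1+2\varepsilon$. Since $2\sqrt{3\cdot87}<33$, (4) holds for small $\varepsilon$. ∎

Corollary 1 follows by minimizing (4) over $s$, because $\min_s\|u-su'\|_1$ satisfies the triangle inequality. ∎

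### E. Proof of Theorem 2

Here $|\cdot|$ is the Euclidean norm. We use the following theorem of Chang et al. (2024, Section 1.1): every $n$-point subset of $\ell_1$, $n\geq2$, has a map $\phi_0$ into Euclidean space with

$$
\|x-y\|_1\le|\phi_0(x)-\phi_0(y)|\le D\|x-y\|_1,\qquad D\le C\sqrt{\log n}.
$$

*(a)* Apply this to the $2p$ points $\pm u_i$ from Theorem 1(a). The map $\phi_0$ need not respect signs or take values in a sphere, and (2) requires both. We now arrange this. Write $d=\|x-y\|_1\le2$.

The Gaussian kernel is positive semidefinite (Schoenberg, 1938), so there are unit vectors $\phi(x)$ with $\langle\phi(x),\phi(y)\rangle=\exp(-|\phi_0(x)-\phi_0(y)|^2)$. Since $1-e^{-d^2}\ge d^2/8$ on $[0,2]$,

$$
d/2\le|\phi(x)-\phi(y)|\le2Dd.
$$

Let $\phi_\pm(x)=(\phi(x)\pm\phi(-x))/2$. Both maps are $2D$-Lipschitz, and $1/2\le|\phi_-|\le1$. Define

$$
\mu=\phi_-/|\phi_-|,\qquad\gamma=(\phi_+,|\phi_-|),
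$$

so that $\mu$ is odd and $\gamma$ is even. For a pair $x,y$, put

$$
t=|\gamma(x)-\gamma(y)|^2,\qquad r=\tfrac12|\mu(x)-\mu(y)|^2.
$$

Then $t\le8D^2d^2$. The normalization inequality of Section D shows that $\mu$ is $8D$-Lipschitz, so $r\le32D^2d^2$. In the other direction, $\phi=\phi_++|\phi_-|\mu$ gives

$$
d/2\le|\phi_+(x)-\phi_+(y)|+\big||\phi_-(x)|-|\phi_-(y)|\big|+\sqrt{2r}\le2\sqrt{t+r}.
$$

Thus $d^2/16\le t+r\le40D^2d^2$.

Now let

$$
k(x,y)=\langle\mu(x),\mu(y)\rangle\exp(-|\gamma(x)-\gamma(y)|^2).
$$

This is a product of positive semidefinite kernels. It has unit diagonal, and $k(x,-y)=-k(x,y)$. Moreover $1-k=(1-e^{-t})+re^{-t}$ lies between $\min(1,t+r)/e$ and $t+r$. Hence

$$
\frac{d^2}{16e}\le1-k(x,y)\le40D^2d^2.\tag{10}
$$

Set $R_{ij}=-(1-\varepsilon)k(u_i,u_j)$ for $i\ne j$, and $R_{ii}=0$. Then $I-R\succeq\varepsilon I$, so $R\in\mathscr G_p$. As $\varepsilon\downarrow0$, $1+sR_{ij}\to1-k(u_i,su_j)$. For small $\varepsilon$, (10) and (4) give (5).

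*(b)* Let $m=\lfloor\log_2p\rfloor+1\geq2$. Take $u_1,\dots,u_{2^{m-1}}$ to be the vertices of $\{-1/m,1/m\}^m$ with positive first coordinate. Complete the configuration with unit vectors in new coordinates, and let $P$ be given by Theorem 1(b).

Fix $R\in\mathscr G_p$, with vectors $v_i$ as in (2), and let $\Lambda$ be the largest ratio in (5). Define $v$ on the cube by $v(\pm u_i)=\pm v_i$. Let $x^{(l)}$ denote $x$ with coordinate $l$ negated. By (2) and (4),

$$
|v(x)-v(x^{(l)})|^2\le33^2\Lambda\,(2/m)^2.
$$

Enflo's inequality states that, for $x$ uniform on the cube,

$$
\mathrm E|v(x)-v(-x)|^2\le\sum_{l=1}^m\mathrm E|v(x)-v(x^{(l)})|^2.
$$

(In the Walsh expansion, a squared coefficient of degree $n\geq1$ has weight at most 4 on the left and weight $4n$ on the right.) The left side equals 4, so $\Lambda\ge m/33^2$.

Finally, $2|z(R_{ij})-z(\Psi_{ij})|$ is the absolute difference of the logarithms of the two ratios in (5), for $s=1$ and $s=-1$. So (a) gives the upper bound in (6). If one of the two ratios exceeds 1, the other is below 1, so (b) gives the lower bound. ∎

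### F. Proof of Lemma 2

Work in $L_2(P)$ and fix $i\ne j$. For $l\in\{i,j\}$, let $r_l=V_l-\mathrm E[V_l\mid V_{-ij}]$ and $\delta_l=r_l-\epsilon_l$. Rescale the features so that $\|r_i\|=\|r_j\|=1$. Write $\eta=\eta_{ij}$ and $\eta'=\eta_{ji}$.

The residual $\epsilon_i$ is orthogonal to all functions of $V_{-i}$, including $\delta_i$ and $r_j$. The same holds with $i,j$ exchanged. Thus $\|\delta_i\|=\eta$ and $\|\epsilon_i\|=b:=\sqrt{1-\eta^2}$. Likewise $\|\delta_j\|=\eta'$ and $\|\epsilon_j\|=b':=\sqrt{1-\eta'^2}$. The same orthogonality gives

$$
\Psi_{ij}=\langle\delta_i,r_j\rangle,\qquad\Psi_{ij}+bb'\Gamma_{ij}=\langle\delta_i,\delta_j\rangle,\qquad bb'\Gamma_{ij}=-\langle\delta_i,\epsilon_j\rangle.
$$

The first identity gives $|\Psi_{ij}|\le\eta$. For the other claim we may assume $\eta\le\eta'$, so that $1-bb'\le\eta'^2\le\eta'$. The third identity gives $b|\Gamma_{ij}|\le\eta$, and hence $\Gamma_{ij}^2=b^2\Gamma_{ij}^2+\eta^2\Gamma_{ij}^2\le2\eta^2$. By the second identity,

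$$
|\Psi_{ij}+\Gamma_{ij}|\le\eta\eta'+(1-bb')|\Gamma_{ij}|\le(1+\sqrt2)\eta\eta'.\qquad∎
$$

### G. Proof of Theorem 3

The first inequality follows from Lemma 2. For the second, let $T=V_i$, and let $X$ collect the features outside $S\cup\{i\}$, if any.

By the Markov property, the $V_j$ with $j\in S$ are mutually independent given $(T,X)$. So for $L\subset S$, the density of $(T,X,V_L)$ is almost everywhere

$$
f_L=\pi(t,x)\,h_L,\qquad h_L=\prod_{j\in L}h_j(v_j\mid t,x).
$$

Where $\pi=0$, take $h_j$ to be any fixed density. Each $f_L$ has a log-concave version. Let $N_L$ be its shift norm in the direction of $t$. A prime will denote evaluation at $t'$ in place of $t$. Put

$$
\alpha_j(t,t',x)=\int\sqrt{h_jh_j'}\,dv_j\in[0,1],\qquad\Delta_j=\mathrm E[T\mid V_{-i}]-\mathrm E[T\mid V_{-ij}].
$$

*Step 1: one feature.* Fix $j\in S$ and condition on $V_{-ij}$. Let $q$ be the conditional density of $T$, and write $\langle\cdot\rangle$ for the average over independent $t,t'\sim q$. The conditional density of $V_j$ is $\langle h_j\rangle$. By Bayes' formula,

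$$
\Delta_j=\frac{\langle(t-t')(h_j-h_j')\rangle}{2\langle h_j\rangle}.
$$

Factor $h_j-h_j'$ as a difference of squares and apply Cauchy–Schwarz. Since $\langle(\sqrt{h_j}+\sqrt{h_j'})^2\rangle\le4\langle h_j\rangle$, we get

$$
\Delta_j^2\langle h_j\rangle\le\Big\langle(t-t')^2\big(\sqrt{h_j}-\sqrt{h_j'}\big)^2\Big\rangle.
$$

Integrating over $v_j$,

$$
\mathrm E[\Delta_j^2\mid V_{-ij}]\le2\iint(t-t')^2(1-\alpha_j)\,q(t)q(t')\,dt\,dt'.
$$

The density $q$ is log-concave and has mass at most 1 between $t$ and $t'$. Therefore

$$
1\ge|t-t'|\int_0^1q(t)^{1-\lambda}q(t')^\lambda\,d\lambda\ge|t-t'|\sqrt{q(t)q(t')}.
$$

So we may bound $(t-t')^2q(t)q(t')$ by $|t-t'|\sqrt{q(t)q(t')}$. Multiplying $\sqrt{q(t)q(t')}$ by the density of $V_{-ij}$ gives $\sqrt{f_{S\setminus j}f'_{S\setminus j}}$, which factorizes. Averaging over $V_{-ij}$ thus yields

$$
\mathrm E[\Delta_j^2]\le2\iiint|t-t'|\sqrt{\pi\pi'}\,(1-\alpha_j)\prod_{l\in S\setminus j}\alpha_l\;dt\,dt'\,dx.\tag{11}
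$$

*Step 2: a group of features.* Partition $S$ into $J$ and $K$. We have

$$
\sum_{j\in J}(1-\alpha_j)\prod_{l\in J\setminus j}\alpha_l\le1,
$$

because the left side is the probability of exactly one success in independent trials with success probabilities $1-\alpha_j$.

For $t'=t+u$, Cauchy–Schwarz and Lemma 3(c) give

$$
\iint\sqrt{\pi\pi'}\prod_{l\in K}\alpha_l\,dt\,dx=\int\sqrt{f_Kf_K'}\le\Big(2\int\min(f_K,f_K')\Big)^{1/2}\le\sqrt2\,e^{-N_K|u|/4}.
$$

Summing (11) over $J$, we obtain

$$
\sum_{j\in J}\mathrm E[\Delta_j^2]\le2\sqrt2\int_{\mathbb R}|u|e^{-N_K|u|/4}\,du=\frac{64\sqrt2}{N_K^2}.
$$

Also $\eta_{ij}^2\le\mathrm E[\Delta_j^2]/\mathrm E[\mathrm{Var}(T\mid V_{-i})]\le3N_S^2\,\mathrm E[\Delta_j^2]$, by Lemma 3(b). Hence

$$
\sum_{j\in J}\eta_{ij}^2\le192\sqrt2\,(N_S/N_K)^2.\tag{12}
$$

*Step 3: choosing the group.* We have the identity

$$
f_S-f_S'=(f_J-f_J')h_K+h_J'\big[(f_K-f_K')-(\pi-\pi')h_K\big].
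$$

Take $L_1$ norms with $t'=t+u$, and note that $\|\pi-\pi'\|_1\le\|f_K-f_K'\|_1$. Dividing by $u$ and letting $u\downarrow0$ gives $N_S\le N_J+2N_K$.

Each $\eta_{ij}^2$ lies in $[0,1]$. So we can greedily split $S$ into two groups whose sums of $\eta_{ij}^2$ differ by at most 1. Name them $J$ and $K$ so that $N_J\le N_K$. Then $N_S\le3N_K$, and (12) bounds the sum over $J$ by $1728\sqrt2<2444$. The sum over $S$ is at most $2\cdot2444+1<5000$. ∎

### H. Proof of Theorem 4

*(a)* If $i$ and $j$ are non-adjacent, then $\epsilon_i$ is a function of $V_i$ and its neighbors, and hence of $V_{-j}$. So $\Gamma_{ij}=0$. Splitting a linear combination of standardized residuals into its $\chi$ color classes and applying Cauchy–Schwarz gives $0\preceq\Gamma\preceq\chi I$.

Applying Theorem 3 to each color class, with $i$ removed, gives $\sum_{j\ne i}\eta_{ij}^2\le5000\chi$. The matrix $F=\Psi+\Gamma-I$ is symmetric with zero diagonal. For a Euclidean unit vector $x$, Lemma 2 gives

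$$
|x^\top Fx|\le3\sum_{i\ne j}|x_i|\eta_{ij}\,|x_j|\eta_{ji}\le3\sum_ix_i^2\sum_{j\ne i}\eta_{ij}^2\le15000\chi.
$$

Hence $\|\Psi\|_{\mathrm{op}}\le\|I-\Gamma\|_{\mathrm{op}}+\|F\|_{\mathrm{op}}\le15001\chi$.

*(b)* Adding independent Gaussian features leaves the existing weights unchanged, so we may take $k=3m$. Let $Y$ be as in (7), with weight matrix $\Psi^0$. Take independent standard normals $Z_{al}$, for $a\le3$ and $l\le m$, with block means $\bar Z_a$. Set

$$
V_{al}=Y_a/m+\tau(Z_{al}-\bar Z_a).
$$

This vector is an invertible linear image of $Y$ and $3(m-1)$ independent normals, so its law is in $\mathscr L_{3m}$. Block $a$ sums to $Y_a$. We let $\tau\to\infty$.

*Two features in the same block $a$.* Their difference has variance $2\tau^2$, and it is independent of their sum and the other features jointly. Their sum has expected conditional variance $w\le\mathrm{Var}(Y_a)$. Their weight is therefore $(w-2\tau^2)/(w+2\tau^2)$, which tends to $-1$.

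*Two features in different blocks $a,b$.* The third block, $n$, reveals $Y_n$ and independent noise. Let $O_\tau$ be the remaining features of blocks $a$ and $b$, divided by $\tau$. The pair differs from $(Y_a,Y_b)$ by a function of $O_\tau$, so its expected conditional covariance matrix is

$$
\mathrm E\big[\mathrm{Cov}\big((Y_a,Y_b)\mid Y_n,O_\tau\big)\big].
$$

Given $Y$, the vector $O_\tau$ is Gaussian, with a fixed nonsingular covariance and a mean tending to 0. Thus $(Y,O_\tau)$ converges in total variation to a pair with independent components.

For bounded $\varphi$, it follows that

$$
\mathrm E[\mathrm{Var}(\varphi(Y)\mid Y_n,O_\tau)]\to\mathrm E[\mathrm{Var}(\varphi(Y)\mid Y_n)],
$$

since each side is an infimum of squared error over predictors bounded by $\sup|\varphi|$. The square root of each side is 1-Lipschitz in $\varphi\in L_2$, so the limit also holds for linear $\varphi$. Hence the weight tends to $\Psi^0_{ab}$.

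We conclude that $I-\Psi\to(I-\Psi^0)\otimes\mathbf 1_m\mathbf 1_m^\top$. By Section 5,

$$
\lambda_{\max}(\Psi)\to1+m\big(\sqrt{77/75}-1\big)>1+m/76.\qquad∎
$$
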